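\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}
\def\Hs{\mathcal{H}}
\def\W{\mathcal{W}}

\begin{document}

\title{The Exact Fault-Tolerance of\\ Byzantine Min-Max Optimization without a Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study min-max optimization among $n>3f$ agents with cost functions on a ball in $\R^d$, where up to $f$ agents are Byzantine. A point \emph{serves} an agent if the agent's cost there is at most the min-max value of the non-faulty agents. Liu and Vaidya showed that a trusted server can serve all but $f$ non-faulty agents. We determine exactly what can be achieved without a server, when the agents must approximately agree on a point by a deterministic asynchronous algorithm.

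For convex costs, the best possible bound on the number of unserved non-faulty agents is $(\min\{d,f+1\}+1)f$, provided that $n-f$ is at least this large. In high dimension, serving even one non-faulty agent is therefore possible if and only if $n\ge f^2+3f+1$, although $3f+1$ agents suffice with randomization. The lower bound is topological, and holds already for choosing a meeting place. We also show that $R$ synchronous rounds leave $\Theta(\min\{n,\,df,\,f+f^2/R\})$ agents unserved, for all $R$ above a logarithmic threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $n$ agents, where agent $i$ holds a cost function $Q_i$ on a region $\W\subset\R^d$. Up to $f$ agents are Byzantine faulty, and $\Hs\subseteq[n]$ is the unknown set of the remaining agents. In Byzantine min-max optimization, introduced by Liu and Vaidya~\cite{LV}, the benchmark is
\begin{equation}
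v_{\Hs}=\min_{x\in\W}\max_{i\in\Hs}Q_i(x).
\label{eq:benchmark}
\end{equation}
In their example, $x$ is a meeting place and $Q_i(x)$ is the travel time of person $i$, so $v_{\Hs}$ is the earliest time at which all honest participants could meet. Let us say that $x$ \emph{serves} agent $i$ if $Q_i(x)\le v_{\Hs}$. No algorithm can always serve all of $\Hs$. Liu and Vaidya proved that a minimizer of the $(f+1)$-th largest cost serves all but $f$ agents of $\Hs$, in every dimension and without convexity.

Their algorithms rely on a trusted party to choose the point, and they name distributed solutions as a direction for future work. Suppose that there is no such party and that the network is asynchronous. Exact agreement is then impossible for deterministic algorithms~\cite{FLP}. The standard remedy is approximate agreement, which is reached by averaging. Here averaging has a price. The points that serve all but $f$ agents need not form a convex set, or even a connected one, and each point that enters an average may bring its own $f$ unserved agents. We ask how much of this loss is unavoidable.

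\paragraph{Contributions of this paper}
We answer the question exactly. For convex costs and every $n>3f$, the largest number of non-faulty agents that a deterministic asynchronous algorithm can guarantee to serve is
\begin{equation}
\max\bigl\{0,\ n-(\mu+2)f\bigr\},\qquad\text{where }\mu=\min\{d,\,f+1\}.
\label{eq:main}
\end{equation}
Section~\ref{sec:upper} gives an algorithm that leaves at most $(\mu+1)f$ non-faulty agents unserved. Section~\ref{sec:lower} proves the matching lower bound, which is the main part of the paper. It holds for affine costs and, when $d\ge2$, for Euclidean distances. For $d>f$ the resilience threshold is thus $n\ge f^2+3f+1$, so only about $\sqrt n$ faults can be tolerated. Randomized algorithms tolerate any $f<n/3$.

Section~\ref{sec:difficulty} shows that for non-convex costs nobody is guaranteed to be served. It also shows that gradient methods with continuous update rules can be forced to leave $df$ agents unserved, even with a server. Section~\ref{sec:sync} determines, up to constant factors, how the loss falls with the number of rounds in a synchronous network.

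These results concern fault-tolerance and rounds. Like the first algorithm of~\cite{LV}, our algorithms receive whole cost functions and treat the minimization of the $(f+1)$-th largest cost as a black box. The lower bounds allow unlimited communication and computation.

\section{Related work}
\label{sec:related}

Fault-free min-max optimization over a network without a server was studied by Srivastava et al.~\cite{SNS}. Most work on Byzantine optimization, such as~\cite{SV}, concerns sums of costs. Adibi et al.~\cite{AMPH} treat saddle-point problems with Byzantine agents who share a single objective. We know of no earlier result on the problem of~\cite{LV} without a trusted party.

Mendes and Herlihy~\cite{MH13} and Vaidya and Garg~\cite{VG} proved that asynchronous approximate agreement inside the convex hull of the non-faulty inputs is possible exactly when $n>(d+2)f$. Our threshold has the same value for $d\le f+1$, but it stops growing with $d$ beyond that point, and randomization removes it. Recent work on ball validity~\cite{MS} asks that the output lie near the smallest ball enclosing the non-faulty inputs. In these problems the valid outputs form a convex set. The same is true of the rank-based conditions for scalars in~\cite{SW,MW}. In our problem they do not.

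Civit et al.~\cite{Civit} and Constantinescu et al.~\cite{CDGW} characterize the validity conditions under which exact agreement is solvable, using partial synchrony and randomization respectively. The obstruction found here does not arise in those models.

Topological lower bounds originate with set agreement~\cite{BG,HS,SZ}; see~\cite{SHG} for resilient computation and~\cite{CHLT,MH17} for synchronous rounds. The closest work is that of Mendes, Tasson and Herlihy~\cite{MTH}. They reduce asynchronous Byzantine tasks to crash-failure tasks, and they characterize colorless tasks, whose validity depends only on the set of non-faulty input values. Our condition counts agents, so it is not colorless, and the reduction does not tell us whether it is solvable. Lemma~\ref{lem:map} is an instance of the known principle that a protocol induces a continuous map. We prove it directly, using chains of omissions as in~\cite{DS,SaW} and running several chains at once as in~\cite{CHLT}. The new step is Lemma~\ref{lem:obstruction}. It obtains an obstruction in dimension $f+1$ from only $f$ delayed agents, and this is what makes the bound exact.

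Our asynchronous algorithm runs approximate agreement on the indicator vector of a gathered set. This device is due to Freitas, Kuznetsov and Tonkikh~\cite{FKT}, who used it for common coins. We combine it with the Lov\'asz extension~\cite{Lov}.

\section{An asynchronous algorithm and its performance bounds}
\label{sec:upper}

Throughout, $f\ge1$, $n\ge3f+1$, and $\W$ is the closed Euclidean unit ball of $\R^d$. Costs are continuous, and they are convex unless we say otherwise. Every two agents are joined by a link, and the receiver of a message knows its sender. In the asynchronous model, messages of non-faulty agents arrive after arbitrary finite delays. Messages may contain real numbers and cost functions. An agent may go on sending messages after it has produced its output.

Let $0<\delta\le1$. A \emph{$\delta$-algorithm} is a deterministic algorithm with the following properties in every execution with at most $f$ faulty agents.
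\begin{itemize}[nosep]
\item \emph{Termination:} each non-faulty agent eventually outputs one point of $\W$.
\item \emph{Agreement:} any two non-faulty outputs are within distance $\delta$.
\end{itemize}
For $\epsilon\ge0$, a point $x$ \emph{$\epsilon$-serves} agent $i$ if $Q_i(x)\le v_{\Hs}+\epsilon$. The \emph{$\epsilon$-loss} of an algorithm is the largest number of non-faulty agents that a non-faulty output fails to $\epsilon$-serve, over all executions. We omit $\epsilon$ when it is $0$. Write $\mathrm{rank}_r$ for the $r$-th largest value. For $k<|\Hs|$, loss at most $k$ means that each non-faulty output $\widehat x$ satisfies
\[
\underset{i\in\Hs}{\mathrm{rank}_{k+1}}\,Q_i(\widehat x)\le v_{\Hs}.
\]
The guarantee of~\cite{LV} is the case $k=f$.

\medskip\noindent\textbf{Building blocks.}
We use three deterministic asynchronous primitives, all available for $n>3f$.
\begin{itemize}
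\item \emph{Reliable broadcast}~\cite{Bracha}. The message of a non-faulty sender is delivered by all non-faulty agents. At most one message is delivered per sender. If one non-faulty agent delivers a message, all of them eventually deliver it.
\item \emph{Gather}~\cite{CR}; see~\cite[Section 3.4]{FKT}. When all non-faulty agents broadcast, each non-faulty agent $p$ obtains in $O(1)$ rounds a set $G_p$ of agents whose broadcasts it has delivered. The \emph{core} $G=\bigcap_{p\in\Hs}G_p$ has at least $n-f$ members.
\item \emph{Scalar approximate agreement}~\cite{AAD}. From inputs in $[0,1]$, the non-faulty agents obtain in $O(\log(2/\eta))$ rounds outputs that differ by at most $\eta$ and lie in the range of the non-faulty inputs.
\end{itemize}

A message that should describe a continuous function on $\W$, and does not, is read as the zero function. For a set $S$ of at least $n-f$ reported costs, let $x(S)$ be the lexicographically smallest minimizer of their $(f+1)$-th largest value. Let $x^*$ attain~\eqref{eq:benchmark}. At $x^*$ only faulty costs exceed $v_{\Hs}$, so this minimum is at most $v_{\Hs}$. As in~\cite[Claim 1]{LV}, it follows that
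\begin{equation}
x(S)\text{ serves all but at most $f$ agents of }S\cap\Hs.
\label{eq:LV}
\end{equation}

\noindent\textbf{Algorithm 1} (for agent $p$).
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*,nosep]
\item Reliably broadcast $Q_p$, and run gather to obtain $G_p$.
\item For each $i\in[n]$ in parallel, run scalar approximate agreement with $\eta=\delta/(2f)$. Use input $1$ if $i\in G_p$ and input $0$ otherwise. Call the result $\lambda_p[i]$.
\item Wait for the broadcast of every $i$ with $\lambda_p[i]>0$.
\item For $0<\theta\le1$ let $S_p(\theta)=\{i:\lambda_p[i]\ge\theta\}$. Output
$\widehat x_p=\int_0^1x\bigl(S_p(\theta)\bigr)\,d\theta$.
\end{enumerate}

\medskip\noindent\textbf{Bounds for the algorithm.}
\begin{claim}
\label{claim:upper}
Algorithm~1 is a $\delta$-algorithm that takes $O(\log(2f/\delta))$ rounds. Its loss is at most $(\mu+1)f$. If the non-faulty costs are $1$-Lipschitz, its $\epsilon$-loss is also at most $f+2f/\epsilon$ for every $\epsilon>0$.
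\end{claim}

\begin{proof}
We begin by bounding the damage done by averaging.

\begin{lemma}
\label{lem:average}
Let $U\subseteq\Hs$, and suppose that each of $z_1,\dots,z_q\in\W$ serves all but at most $f$ agents of $U$. Then every $x$ in their convex hull serves all but at most $\min\{q,d\}f$ agents of $U$. For $1$-Lipschitz costs, it $\epsilon$-serves all but at most $2f/\epsilon$ of them.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The points that serve a given agent form a convex set. This gives the bound $qf$.

For the bound $df$ we may assume $x\ne x^*$. Follow the ray from $x^*$ through $x$, and let $z$ be its last point in the convex hull. Then $z$ is on the boundary of the hull in $\R^d$, so it lies in a supporting hyperplane. By Carath\'eodory's theorem within that hyperplane, $z$ is a convex combination of at most $d$ of the $z_j$. Hence $x$ is a convex combination of these points and $x^*$, and $x^*$ serves all of $U$.

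For the last bound, consider the convex function $\sum_{i\in U}\max\{0,Q_i(\cdot)-v_{\Hs}\}$. At each $z_j$ at most $f$ terms are nonzero, and each is at most $\norm{z_j-x^*}\le2$. So its value at $x$ is at most $2f$.
\end{proof}

We return to Claim~\ref{claim:upper}. If $\lambda_p[i]>0$, then some non-faulty agent had input $1$ for $i$, and so delivered the broadcast of $i$. Hence Step~3 terminates, and all non-faulty agents use the same function for $i$. The round bound follows from those of the primitives.

For $i\in G$ all non-faulty inputs are $1$, so $\lambda_p[i]=1$. At most $f$ agents lie outside $G$. For non-faulty $p,p'$, the set of $\theta$ with $S_p(\theta)\ne S_{p'}(\theta)$ therefore has measure at most $f\eta$. This gives $\norm{\widehat x_p-\widehat x_{p'}}\le2f\eta=\delta$.

The sets $S_p(\theta)$ are nested and lie between $G$ and $[n]$, so there are at most $f+1$ of them. Thus $\widehat x_p$ is a convex combination of at most $f+1$ points. By~\eqref{eq:LV}, each of them serves all but $f$ agents of $U=G\cap\Hs$. Apply Lemma~\ref{lem:average}, and add the at most $f$ agents outside $G$.
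\end{proof}

\noindent\textbf{Observation 1.}
With randomization, standard tools give loss $2f$ in every dimension. For $n>3f$ the agents can agree, with probability $1$, on a single set $S$ of at least $n-f$ delivered costs~\cite{Bracha,BKR}. They all output $x(S)$, which serves at least $n-3f\ge1$ non-faulty agents by~\eqref{eq:LV}.

\section{A matching lower bound}
\label{sec:lower}

Algorithm~1 pays $f$ for the agents it did not wait for, and a further $f$ for each of $\mu$ averaged points. We show that none of this can be saved.

\begin{claim}
\label{claim:lower}
Let $1\le m\le\mu$ and $\epsilon+\delta<1/m$. Every asynchronous $\delta$-algorithm has an execution, with $1$-Lipschitz affine costs and exactly $f$ faulty agents, in which a non-faulty output fails to $\epsilon$-serve at least
\[
\min\{n-f,\ (m+1)f\}
\]
non-faulty agents. If $m\ge2$ and $\epsilon+\delta<1/(2m^2)$, the same holds with costs that are Euclidean distances to points of $\W$.
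\end{claim}

The proof has three parts. We turn the algorithm into a continuous map on a space of partially known inputs. We show that such a map forces certain convex sets to intersect. We then choose costs for which they do not.

\subsection{From an algorithm to a continuous map}

Fix costs $P_0,\dots,P_m,P_*$ and a number $N\le n$. Agents $1,\dots,N$ are \emph{active}. An \emph{assignment} gives each active agent a \emph{type} $j\in\{0,\dots,m\}$, and hence the cost $P_j$. All other agents have cost $P_*$.

Let $T$ be a star: $m+1$ unit segments $[o,\ell_j]$, called arms, joined at the center $o$. The points $\ell_0,\dots,\ell_m$ are its leaves. Define
\[
K(N,q)=\{y\in T^N:\text{ at most $q$ coordinates of $y$ are not leaves}\}.
\]
Coordinate $i$ of $y$ \emph{has type $j$} if $y_i\in(o,\ell_j]$. A coordinate at $o$ has no type. An assignment \emph{extends} $y$ if it agrees with $y$ on all coordinates that have a type. Informally, an agent at a leaf is prompt, and an agent at the center is so slow that its cost is unknown.

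\begin{lemma}
\label{lem:map}
For every asynchronous $\delta$-algorithm there is a continuous map $\phi:K(N,f)\to\W$ with the following property. Let $y\in K(N,f)$, let $I$ be an assignment extending $y$, and let $F$ be any set of at most $f$ agents. Then some execution with assignment $I$ and faulty set $F$ has a non-faulty output within distance $\delta$ of $\phi(y)$.
\end{lemma}

\begin{proof}
\emph{Runs.}
A \emph{pattern} is a set of triples $(r,u,w)$, where $r\ge1$ and $u\ne w$ are agents. Such a triple \emph{blocks} the link from $u$ to $w$ in round $r$, and makes $u$ a \emph{blocked sender} in that round. An assignment and a pattern determine a \emph{run}, as follows. In round $0$ all agents take their initial step. In round $r\ge1$, each agent receives, in a fixed order, all pending messages sent before round $r$ on its unblocked incoming links. It then takes a step. Messages on blocked links stay pending. A pattern is \emph{admissible} if it has at most $f$ blocked senders in each round.

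We first show that there is an $R\ge1$ such that, in every run with an admissible pattern, at least $n-f$ agents have output by the end of round $R$. There are finitely many assignments, and finitely many choices in each round. If no such $R$ existed, K\"onig's lemma would give an infinite admissible run in which fewer than $n-f$ agents ever output. Consider the agents with an outgoing link that is blocked from some round on. In a late enough round all of them are blocked senders, so there are at most $f$. Declare them faulty, and regard their undelivered messages as withheld. All messages of the other agents are delivered, so all the other agents output. This is a contradiction.

From now on patterns involve only rounds $1,\dots,R$, so every message is eventually delivered. Each run is then a legal execution for every choice of at most $f$ faulty agents, since faulty agents may follow the algorithm. Choosing none shows that all outputs of a run are within $\delta$ of each other.

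\smallskip\emph{Chains.}
Let $M(u,r)$ be the pattern that blocks all links out of $u$ in rounds $r,\dots,R$. In particular $M(u,R+1)=\varnothing$. Two patterns are \emph{adjacent with witness $w$} if they differ in a single triple $(r,u,w)$ and both contain $M(w,r+1)$. A \emph{chain} is a sequence of patterns in which consecutive patterns are adjacent, and each pattern has at most one blocked sender per round.

For all $u$ and $r$ there is a chain from $\varnothing$ to $M(u,r)$ that involves only rounds $r,\dots,R$. We prove this by downward induction on $r$, the case $r=R+1$ being trivial. List the agents other than $u$ as $w_1,\dots,w_{n-1}$, and let $E_s=\{(r,u,w_1),\dots,(r,u,w_s)\}$, with $E_0=\varnothing$. To pass from $E_{s-1}$ to $E_s$, use the chain for $M(w_s,r+1)$ to reach $E_{s-1}\cup M(w_s,r+1)$. Then add the triple $(r,u,w_s)$, and follow the same chain backwards. Finally, use the chain for $M(u,r+1)$ to pass from $E_{n-1}$ to $M(u,r)$.

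\smallskip\emph{A grid of runs.}
For each active agent $i$, fix a chain $\Omega_i^0=\varnothing,\dots,\Omega_i^{L}=M(i,1)$. In the $i$-th copy of $T$, divide every arm into $L+1$ segments. Label the division points, from the leaf to the center, with
\[
\Omega_i^0,\ \Omega_i^1,\ \dots,\ \Omega_i^{L},\ \Omega_i^{L}.
\]
The witness of a segment is the witness of its two labels. For a segment that ends at the center, the witness is $i$ itself.

These divisions make $K(N,f)$ a cubical complex. We attach a run to each vertex. Its pattern is the union of the labels of the $N$ coordinates. This pattern is admissible, because at most $f$ labels are nonempty. Its assignment is given by the types of the coordinates, with type $0$ for agents at the center. Let $\phi$ at this vertex be the output of the lowest-numbered agent that has output by round $R$. Extend $\phi$ to every cube by multilinear interpolation.

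Suppose that two vertices differ by moving one coordinate $i$ across one segment. Then, through round $R$, their runs are identical for all agents except the witness of that segment. Indeed, for a segment at the center only the cost of $i$ can change, and no other agent hears from $i$. For any other segment the two patterns differ in at most one triple $(r,u,w)$. This can affect $w$ from round $r$ on, but both patterns block all links out of $w$ in rounds $r+1,\dots,R$.

\smallskip\emph{Conclusion.}
Let $y$, $I$ and $F$ be given, and let $\sigma$ be the smallest cube containing $y$. Let $X$ consist of the agents with $y_i=o$, together with the witnesses of the segments that contain a coordinate of $y$ in their interior. Then $|X|\le f$.

Move each such interior coordinate towards its leaf, to the end of its segment. This gives a vertex $y'$ of $\sigma$ with the same types as $y$. Consider the run $\mathcal E$ with the pattern of $y'$ and the assignment $I$. Its assignment differs from that of $y'$ only for agents at the center, from whom nobody hears through round $R$. So each agent outside $X$ behaves identically, through round $R$, in $\mathcal E$ and in the runs of all vertices of $\sigma$.

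At least $n-f>2f$ agents have output by round $R$ in $\mathcal E$. Choose one outside $X\cup F$, and let $x$ be its output. Then $x$ is an output in the run of every vertex of $\sigma$, so it is within $\delta$ of the value of $\phi$ at each of them. Since $\phi(y)$ is a convex combination of these values, $\norm{\phi(y)-x}\le\delta$. The run $\mathcal E$ with faulty set $F$ is the required execution.
\end{proof}

\subsection{The topological obstruction}

A space is \emph{$(q-1)$-connected} if it is nonempty and every continuous map into it from the boundary of a ball of dimension at most $q$ extends over the ball. For $q=0$ this only says that the space is nonempty. We use two classical facts.
\begin{itemize}
\item \emph{Gluing}~\cite[Lemma 10.3]{Bj}. Let $q\ge1$. If two subcomplexes of a finite complex are $(q-1)$-connected and their intersection is $(q-2)$-connected, then their union is $(q-1)$-connected.
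\item \emph{The KKM lemma}~\cite{KKM}. Let $\Delta$ be the simplex with vertices $0,\dots,m$, and let $\Delta_C$ be the face spanned by $C$. If closed sets $D_0,\dots,D_m\subseteq\Delta$ satisfy $\Delta_C\subseteq\bigcup_{j\in C}D_j$ for every nonempty $C$, then they have a common point.
\end{itemize}

Let $c=(c_0,\dots,c_m)$, where each $c_j$ is a nonnegative integer or $\infty$. Let $K(N,q,c)$ consist of the points of $K(N,q)$ with at most $c_j$ coordinates of type $j$, for every $j$.

\begin{lemma}
\label{lem:connected}
If some $c_j=\infty$, then $K(N,q,c)$ is $(q-1)$-connected.
\end{lemma}

\begin{proof}
Say $c_0=\infty$. The space contains $(\ell_0,\dots,\ell_0)$, which settles $q=0$. For $N=0$ it is a single point. We use induction on $N$, and assume $N,q\ge1$.

For each $j$ with $c_j\ge1$, let $c^j$ be $c$ with its $j$-th entry reduced by one. Note that $c^0=c$. Put
\[
V_j=\bigl(K(N-1,q,c^j)\times\{\ell_j\}\bigr)\ \cup\ \bigl(K(N-1,q-1,c^j)\times[o,\ell_j]\bigr).
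\]
These subcomplexes cover $K(N,q,c)$. A point whose last coordinate has type $j$ lies in $V_j$, and a point whose last coordinate is $o$ lies in $V_0$.

Sliding the last coordinate to $\ell_j$ is a deformation retraction of $V_j$ onto $K(N-1,q,c^j)\times\{\ell_j\}$. So $V_j$ is $(q-1)$-connected by induction. Now start with $V_0$ and add the other $V_j$ one at a time. Each meets the union of the earlier ones exactly in $K(N-1,q-1,c^j)\times\{o\}$, which is $(q-2)$-connected by induction. The gluing fact completes the proof.
\end{proof}

\begin{lemma}
\label{lem:obstruction}
Let $m\ge1$, $q\ge m-1$, $t\ge0$ and $N\le(m+1)t+q$. Let $A_0,\dots,A_m\subseteq\R^d$ be closed convex sets, any $m$ of which have a common point. Suppose that a continuous map $\phi:K(N,q)\to\R^d$ satisfies the following for all $y$.
\begin{enumerate}[label=(\roman*),nosep]
\item If all types in $y$ belong to a nonempty set $C\subsetneq\{0,\dots,m\}$, then $\phi(y)\in\bigcup_{i\in C}A_i$.
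\item If at most $t$ coordinates of $y$ have type $j$, then $\phi(y)\in\bigcup_{i\ne j}A_i$.
\end{enumerate}
Then all of $A_0,\dots,A_m$ have a common point.
\end{lemma}

\begin{proof}
For a nonempty $C\subsetneq\{0,\dots,m\}$, define
\begin{align*}
Z_C&=\{y\in K(N,q):\text{ no type outside $C$ occurs in }y\},\\
Y_C&=\{y\in K(N,q):\text{ each type outside $C$ occurs at most $t$ times in }y\}.
\end{align*}
Both families increase with $C$, and $Z_C\subseteq Y_C$. All these spaces are $(q-1)$-connected by Lemma~\ref{lem:connected}. Since $N\le(m+1)t+q$, there is a point $y^\circ$ with at most $q$ coordinates at $o$ and the others at leaves, at most $t$ at each leaf. This point lies in every $Y_C$.

Let $b$ be the barycenter of $\Delta$. Subdivide $\Delta$ into the vertex $b$, the proper faces $\Delta_C$, and the cones $\Gamma_C=\mathrm{conv}(\{b\}\cup\Delta_C)$ over them. We define a continuous map $\psi$ into $K(N,q)$ on all cells of dimension at most $m-1$. Since $m-1\le q$, connectivity permits each of the following extensions.
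\begin{itemize}[nosep]
\item Set $\psi(b)=y^\circ$.
\item For $|C|=1,\dots,m$ in turn, the boundary of $\Delta_C$ is already mapped into $Z_C$. Extend $\psi$ over $\Delta_C$ with values in $Z_C$.
\item For $|C|=1,\dots,m-1$ in turn, the boundary of $\Gamma_C$ is already mapped into $Y_C$, because it consists of $b$, $\Delta_C$ and the cones $\Gamma_{C'}$ with $C'\subsetneq C$. Extend $\psi$ over $\Gamma_C$ with values in $Y_C$.
\end{itemize}
Let $\chi=\phi\circ\psi$ on these cells.

The remaining cells are the $m$-dimensional cones $\Gamma_C$ with $C=\{0,\dots,m\}\setminus\{j\}$. When $q=m-1$, we may be unable to extend $\psi$ over them, so we extend $\chi$ directly. The map $\psi$ sends the boundary of $\Gamma_C$ into $Y_C$. By~(ii), $\chi$ sends this boundary into $\bigcup_{i\ne j}A_i$. That set is a union of convex sets with a common point, so it is contractible. Hence $\chi$ extends over $\Gamma_C$ with values in it.

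We now have a continuous map $\chi:\Delta\to\bigcup_iA_i$. By~(i), it satisfies $\chi(\Delta_C)\subseteq\bigcup_{i\in C}A_i$ for every proper face. The KKM lemma, applied to the sets $\chi^{-1}(A_i)$, gives a point whose image lies in every $A_i$.
\end{proof}

\subsection{The hard cost functions}

Let $a_0,\dots,a_m\in\R^d$ be the vertices of a regular simplex inscribed in the unit sphere and centered at $0$. They exist because $m\le d$. We have $\sum_ja_j=0$, and $\langle a_i,a_j\rangle=-1/m$ for $i\ne j$. We need $1$-Lipschitz convex costs, a level $\rho$ and a gap $\gamma$ such that:
\begin{enumerate}[label=(P\arabic*),nosep]
\item for each $j$ there is a $z_j\in\W$ at which $P_*$ and all $P_i$ with $i\ne j$ are at most $\rho$;
\item $\max_{0\le j\le m}P_j(x)\ge\rho+\gamma$ for all $x$.
\end{enumerate}

\medskip\noindent\textbf{Affine costs.}
Take $P_j(x)=\langle a_j,x\rangle+1/m$ and $P_*=0$. Then (P1) holds with $\rho=0$ and $z_j=a_j$. The average of $P_0,\dots,P_m$ is the constant $1/m$, so (P2) holds with $\gamma=1/m$.

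\medskip\noindent\textbf{Distances.}
For $m\ge2$, take $P_j(x)=\norm{x+a_j}$ and $P_*(x)=\norm x$. Let $\rho=\sqrt{1-1/m^2}$ and $z_j=a_j/m$. Then $P_i(z_j)=\rho$ for $i\ne j$, and $P_*(z_j)=1/m\le\rho$. The average of the squares $P_j(x)^2$ is $1+\norm x^2\ge1$. Since $1-\rho\ge1/(2m^2)$, (P2) holds with $\gamma=1/(2m^2)$.

\begin{proof}[Proof of Claim~\ref{claim:lower}]
Use either family, so that $\epsilon+\delta<\gamma$. Let $N=\min\{n,(m+2)f\}$, and let
\[
A_j=\{x\in\W:P_j(x)\le\rho+\epsilon+\delta\}.
\]
These sets are closed and convex. Any $m$ of them intersect by (P1), and all $m+1$ do not by (P2).

Consider the executions with these costs in which exactly $f$ agents are faulty, all of them active. Suppose, for a contradiction, that in each of them every non-faulty output $\epsilon$-serves some non-faulty active agent. Let $\phi$ be the map of Lemma~\ref{lem:map}.

Let $I$ extend $y$, and let $F$ be a set of $f$ active agents. Suppose that some type is held by no agent outside $F$. Then $v_{\Hs}\le\rho$ by (P1). The output supplied by Lemma~\ref{lem:map} $\epsilon$-serves an active agent outside $F$, of type $i$ say. Since $P_i$ is $1$-Lipschitz, $\phi(y)\in A_i$.

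This gives both hypotheses of Lemma~\ref{lem:obstruction}, with $q=t=f$. For~(i), extend $y$ using types in $C$, and take any $F$. For~(ii), extend $y$ using types other than $j$, and let $F$ include all agents of type $j$. Moreover $q=f\ge m-1$ and $N\le(m+1)t+q$. So all the $A_j$ intersect, which is a contradiction.

Hence, in one of these executions, a non-faulty output $\epsilon$-serves none of the non-faulty active agents. There are $N-f=\min\{n-f,(m+1)f\}$ of them.
\end{proof}

\noindent\textbf{Observation 2.}
Let $\delta<1/\mu$. Claim~\ref{claim:upper}, together with Claim~\ref{claim:lower} for $m=\mu$ and $\epsilon=0$, proves~\eqref{eq:main}. If $n\ge(\mu+2)f$, the optimal loss is exactly $(\mu+1)f$. If $n\le(\mu+2)f$, every $\delta$-algorithm has a non-faulty output that serves no non-faulty agent. The faulty agents in the proof only choose their own costs and withhold messages, so signatures do not help.

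\medskip\noindent\textbf{Observation 3.}
Algorithm~1 is optimal up to a constant factor at every accuracy at once. Let the costs be $1$-Lipschitz, $\delta<1/(2f+2)$ and $0<\epsilon\le1/2$. Claim~\ref{claim:lower} applies with $m=\min\{\mu,\lfloor1/(2\epsilon)\rfloor\}$. With Claim~\ref{claim:upper}, it shows that the optimal $\epsilon$-loss is
\[
\Theta\bigl(\min\{n,\ df,\ f^2,\ f/\epsilon\}\bigr).
\]

\section{Difficulty with non-convex costs and with gradient methods}
\label{sec:difficulty}

The server-based algorithm of~\cite{LV} handles Lipschitz costs that are not convex. No such guarantee survives in the deterministic asynchronous model. This is essentially the impossibility of consensus~\cite{FLP}, and it follows quickly from Lemma~\ref{lem:map}, whose proof does not use convexity.

\begin{claim}
\label{claim:nonconvex}
Let $\epsilon+\delta<1$. Every asynchronous $\delta$-algorithm for general $1$-Lipschitz costs has an execution without faults in which an output $\epsilon$-serves no agent.
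\end{claim}

\begin{proof}
Let $e$ be a unit vector and $N=n$. Use three types: $P_0(x)=\norm{x-e}$, $P_1(x)=\norm{x+e}$ and $P_2=\min\{P_0,P_1\}$. By Lemma~\ref{lem:connected}, the points of $K(n,f)$ without type $0$ form a connected set, and so do the points without type $1$. These sets meet, so their union $V$ is connected.

Extend any $y\in V$ using type $2$, and take $F=\varnothing$. Then $v_{\Hs}=0$. If the claim were false, $\phi$ would map $V$ into the two disjoint closed balls of radius $\epsilon+\delta$ around $e$ and $-e$. It would map $(\ell_0,\dots,\ell_0)$ into the first and $(\ell_1,\dots,\ell_1)$ into the second. This contradicts connectedness.
\end{proof}

Liu and Vaidya also point out that descending along the gradient of the $(f+1)$-th largest cost can fail. One might instead filter the gradients, for example by a coordinate-wise median or a trimmed mean. Consider a server that takes a fixed number of projected steps, each a continuous function of the values and gradients reported so far. On affine costs, its output is a continuous function of their coefficients. This alone forces a loss that grows with the dimension.

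\begin{claim}
\label{claim:continuous}
Let $n\ge(d+1)f+d-1$ and $\epsilon<1/d$. A server-based rule whose output depends continuously on the reported $1$-Lipschitz affine costs has $\epsilon$-loss at least $df$.
\end{claim}

\begin{proof}
Use the affine family with $m=d$. Let $q=d-1$, $t=f$ and $N=(d+1)f+q$. For $y\in K(N,q)$, give active agent $i$ the cost $sP_j$ when $y_i$ is on arm $j$ at distance $s$ from $o$. The other agents have cost $0$. The output $\phi(y)$ of the rule is continuous in $y$.

For any faulty set, at least $N-q-f=df$ non-faulty active agents sit at leaves. If the $\epsilon$-loss were less than $df$, one of them would be $\epsilon$-served. Also $v_{\Hs}\le0$ whenever some type is held by no non-faulty agent. So Lemma~\ref{lem:obstruction} would apply to the sets $A_j=\{x\in\W:P_j(x)\le\epsilon\}$. For~(i) take no faulty agents, and for~(ii) let the agents of type $j$ be faulty. Its conclusion contradicts (P2).
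\end{proof}

\section{Synchronous algorithms with few rounds}
\label{sec:sync}

In a synchronous network the agents can agree on all reported costs in $O(f)$ rounds, and so attain loss $f$. We now determine the loss when fewer rounds are available.

We use the ingredients of the phase-king algorithm~\cite{BGP}. A \emph{vote} takes two rounds. Each agent sends its value to all agents, including itself. An agent that receives $n-f$ copies of one value announces its support for that value. An agent that sees $f+1$ agents support a value adopts it, and is \emph{confident} if it sees $n-f$ do so. Any two sets of $n-f$ senders share a non-faulty agent, so the non-faulty agents support at most one value. Since $n-2f\ge f+1$, the following hold among the non-faulty agents.
\begin{enumerate}[label=(V\arabic*),nosep]
\item Each ends with the initial value of some non-faulty agent.
\item If one is confident, all end with the same value.
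\item If all start with the same value, all are confident.
\end{enumerate}
A \emph{king phase} is a vote followed by one more round, in which a designated king sends its value and the agents that are not confident adopt it. By (V1) and (V3), a king phase preserves a unanimous value. By (V2), it creates unanimity if the king is non-faulty.

Fix $1\le q\le f+1$. Partition the agents $1,\dots,f+1$ into $q$ blocks, each of size at most $\lceil(f+1)/q\rceil$.

\medskip\noindent\textbf{Algorithm 2} (for agent $p$). Steps 2--4 are run for all blocks $a$ in parallel.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*,nosep]
\item Send $Q_p$ to all agents. Make one copy of the list of $n$ received costs for each block.
\item On every entry of list $a$ in parallel, run one king phase for each member of block $a$ in turn, with that member as king.
\item Compute $x([n])$ from list $a$, and run a vote on this point. Let $z_p^a$ be the result.
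\item Run scalar approximate agreement with $\eta=\delta/(2q)$, on input $1$ if confident in Step~3 and $0$ otherwise. Let $\lambda_p^a$ be the result.
\item Output $\widehat x_p=\sum_a\lambda_p^az_p^a\big/\sum_a\lambda_p^a$.
\end{enumerate}

\begin{claim}
\label{claim:sync-upper}
Algorithm~2 is a synchronous $\delta$-algorithm with loss at most $\min\{q,d\}f$. It takes at most $3\lceil(f+1)/q\rceil+3+\lceil\log_2(2q/\delta)\rceil$ rounds.
\end{claim}

\begin{proof}
Synchronous scalar approximate agreement can halve the range in each round~\cite{DLPSW}. This gives the round count.

The entry of a non-faulty agent is unanimous after Step~1, so it stays correct in every list. By~\eqref{eq:LV} and (V1), each $z_p^a$ with $p\in\Hs$ serves all but $f$ agents of $\Hs$. Some block contains a non-faulty king. For that block all non-faulty lists are equal after Step~2, so by (V3) its weight is $1$ at every non-faulty agent. The denominator in Step~5 is therefore at least $1$, and Lemma~\ref{lem:average} bounds the loss.

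Let $J$ be the set of blocks for which some non-faulty agent was confident in Step~3. Outside $J$ all non-faulty weights are $0$. For $a\in J$, all non-faulty agents hold the same point $z^a$, by (V2). For non-faulty $p,p'$ we have $\sum_{a\in J}\lambda_{p'}^a(z^a-\widehat x_{p'})=0$, and hence
\[
\norm{\widehat x_p-\widehat x_{p'}}
=\frac{\norm{\sum_{a\in J}(\lambda_p^a-\lambda_{p'}^a)(z^a-\widehat x_{p'})}}{\sum_a\lambda_p^a}
\le2q\eta=\delta.\qedhere
\]
\end{proof}

\subsection{Optimality}

\begin{claim}
\label{claim:sync-lower}
Let $1\le m\le d$, $\epsilon+\delta<1/m$ and $R\ge1$. A synchronous $\delta$-algorithm that always outputs within $R$ rounds has $\epsilon$-loss at least
\[
\min\bigl\{n-f,\ mf-(m^2-1)R\bigr\},
\]
even on $1$-Lipschitz affine costs.
\end{claim}

\begin{proof}
Let $q=m-1$ and $t=f-qR$. Then $mf-(m^2-1)R=(m+1)t-f$, so we may assume $t>0$. Let $N=\min\{n,(m+1)t\}$, and use the affine family.

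Repeat the grid construction of Lemma~\ref{lem:map} on $K(N,q)$, with the given $R$. A blocked message is now omitted, and its sender is faulty. Each label has at most $R$ blocked senders in total, so the run of a vertex has at most $qR$ faulty agents. Let $\phi$ at a vertex be the output of the lowest-numbered non-faulty agent, and interpolate as before. Crossing a segment is again visible only to its witness.

Let $I$ extend $y$, and let $F$ be a set of at most $t$ agents. Define $\sigma$, $X$ and $\mathcal E$ as in Lemma~\ref{lem:map}. Now $|X|\le q\le f$. Let $B$ be the set of agents that are blocked senders at some vertex of $\sigma$. Of the two labels of a segment, one contains the other, so $|B|\le qR$. Hence $\mathcal E$ is a legal execution with faulty set $F\cup B$. Since $|X\cup F\cup B|\le2f<n$, some agent lies outside this union. It is non-faulty, and has the same output, in $\mathcal E$ and in the runs of all vertices of $\sigma$. Its output is thus within $\delta$ of $\phi(y)$.

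Suppose that every non-faulty output always $\epsilon$-serves a non-faulty active agent. As in the proof of Claim~\ref{claim:lower}, $\phi$ then satisfies the hypotheses of Lemma~\ref{lem:obstruction} for the same sets $A_j$. For~(i) take $F=\varnothing$, and for~(ii) let $F$ be the set of agents of type $j$. This contradicts (P2). So some non-faulty output $\epsilon$-serves no non-faulty active agent, and there are at least $N-f$ such agents.
\end{proof}

\noindent\textbf{Observation 4.}
Let $\delta<1/(f+1)$ and $R\ge6+2\lceil\log_2((2f+2)/\delta)\rceil$. Then the optimal loss in $R$ rounds is
\[
\Theta\bigl(\min\{n,\ df,\ f+f^2/R\}\bigr).
\]
For the upper bound, take $q=\lceil(f+1)/\lfloor R/6\rfloor\rceil$ in Claim~\ref{claim:sync-upper}. For the lower bound, take $m=\min\{d,\max\{1,\lfloor f/(2R)\rfloor\}\}$ in Claim~\ref{claim:sync-lower}, which gives at least $\min\{n-f,mf/2\}$. Taking $m=2$ shows that, already in the plane, matching the server's loss of $f$ requires at least $f/3$ rounds.

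\section{Summary}

We determined the exact fault-tolerance of deterministic asynchronous min-max optimization with convex costs and no trusted server. The loss of $f$ agents in~\cite{LV} becomes $(\min\{d,f+1\}+1)f$. In high dimension, a nontrivial guarantee therefore needs a number of agents quadratic in $f$, while $3f+1$ suffice with randomization. The same obstruction limits continuous gradient methods, and gives the trade-off between rounds and loss in synchronous networks up to constant factors.

Two questions remain open. One is the exact constant in the synchronous trade-off. The other is whether the optimal asynchronous loss can be attained with polynomially many exchanges of values and gradients.

\end{document}
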